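\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\Are}{\mathcal{A}^{re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title[Bootstrap and the optimal cut-off for self-normalized sums]
{Bootstrap and the optimal dimension cut-off for self-normalized sums
under a correlation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be the vector of component-wise self-normalized sums of $n$ independent
and identically distributed centered random vectors in $\R^p$. We determine how
fast $p$ may grow if the probability that $T_n$ falls in a given hyper-rectangle is
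to be estimated from the sample. We assume only that the standardized marginal
moments of some order $q>2$ are bounded, and that distinct components have
correlation at most $1-a$ for a fixed $a\in(0,1)$. Uniformly consistent estimation
is then possible if and only if
$\log p=o\big(n^{\min\{1-2/q,\,1/2\}}\big)$. The whole range is attained by a wild
bootstrap which recomputes the denominators and has no tuning parameter. For $q>3$
this goes beyond the range $\log p=o(n^{1/3})$ of the Gaussian approximation, with
no condition on skewness. The Gaussian multiplier bootstrap and Efron's
bootstrap-$t$ can fail under such assumptions when $p$ is a power of $n$. The main
tool is a three-moment invariance principle for $T_n$, which does not need
identically distributed observations. As an application we obtain simultaneous
Student's $t$ intervals with asymptotically exact coverage in the same range.
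\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider independent centered random vectors $X_i=(X_{i1},\dots,X_{ip})$,
$1\le i\le n$, and put
\[
S_{nj}=\sum_{i=1}^nX_{ij},\qquad B_{nj}^2=\sum_{i=1}^n\E X_{ij}^2,\qquad
V_{nj}^2=\sum_{i=1}^nX_{ij}^2,\qquad
T_n=\Big(\frac{S_{n1}}{V_{n1}},\dots,\frac{S_{np}}{V_{np}}\Big),
\]
where $0/0=0$ and $0<B_{nj}<\infty$. Let $\Are$ be the class of hyper-rectangles,
that is, of products of $p$ closed and possibly unbounded intervals. Simultaneous
inference on $p$ means by Student's statistics requires the probabilities
$\PP(T_n\in A)$, $A\in\Are$. They are usually approximated by $\PP(Z_n\in A)$, where
$Z_n$ is centered Gaussian and its covariance is the correlation matrix of
$(S_{n1},\dots,S_{np})$.

For sums with a deterministic normalization, the Gaussian approximations of
\cite{CCK13,CCK17} allow exponentially large $p$, at the price of light tails or of
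moment bounds on $\max_j|X_{ij}|$. Das \cite{Das} found that self-normalization
removes this price when the components of each $X_i$ are independent and identically
distributed (iid). With bounded standardized moments of order $q\in(2,3]$, his
approximation holds for $\log p=o(n^{1-2/q})$. With four moments and zero skewness
it holds for $\log p=o(n^{1/2})$. He also showed that the exponent $1/3$ for skewed
data and the exponent $1/2$ for symmetric data cannot in general be increased.

The Gaussian approximation is now well understood for dependent components too.
Chang et al.\ \cite{CTUK} gave bounds involving moments of $\max_j|X_{ij}|$. Under
marginal moments alone, the relevant condition is a correlation gap:
\begin{equation}\label{gap}
\operatorname{Corr}(S_{nj},S_{nk})\le 1-a\qquad\text{for all }j\ne k .
\end{equation}
It permits singular correlation matrices and strong common factors. For fixed
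$a>0$, Chernozhukov and Chetverikov \cite{CC} obtained the Gaussian approximation
over $\Are$ when
\begin{equation}\label{gaussrange}
\log p=o\big(n^{\min\{1-2/q,\,1/3\}}\big).
\end{equation}
Su and Zhao \cite{SZ} found the exact order of the worst-case error for iid
observations. Their result shows that \eqref{gaussrange} is necessary, and that
without a gap the range shrinks to $p=o(n^{q/2-1})$.

These theorems describe the limits of one approximation, which moreover involves an
unknown matrix. They leave open for which $p$ the law of $T_n$ can be learned from
the data by any method. We answer this question. For iid observations with bounded
standardized $q$th moments and a fixed gap $a\in(0,1)$, the probability of a given
hyper-rectangle can be estimated with uniformly vanishing error if and only if
\begin{equation}\label{range}
\log p=o\big(n^{\min\{1-2/q,\,1/2\}}\big).
\end{equation}
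Thus the cut-off $n^{1/2}$ of \cite{Das} can be reached with four marginal moments,
without independent components and without zero skewness. In this dependent model
no estimator can pass it, even for bounded data.

The estimator which attains \eqref{range} multiplies each centered observation by
an independent two-point weight and recomputes the entire statistic, including its
denominators. The choice of resampling scheme matters. We give an example with
bounded fourth moments, correlations at most $0.9$ and $p=n^9$, in which both the
Gaussian multiplier bootstrap and Efron's bootstrap-$t$ are inconsistent.

Weights that reproduce third moments go back to Liu \cite{Liu} and Mammen
\cite{Mam}. Deng and Zhang \cite{DZ} used them, together with Lindeberg's method, to
bypass the Gaussian approximation for maxima of ordinary sums. Fan, Hall and Yao
\cite{FHY} showed that bootstrap calibration of individual $t$-tests can reach
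$\log p=o(n^{1/2})$ for light-tailed data. Liu and Shao \cite{LS} reached this range
for false discovery control under six moments by truncating the data. These two
papers calibrate marginal laws. Among recent preprints, \cite{P1} treats moderate
deviations and the Gaussian bootstrap, \cite{P2} treats the multiplier bootstrap for
maxima of self-normalized sums under moments of $\max_j|X_{ij}|$, and \cite{P3,P5}
develop Edgeworth expansions and higher-order inference. Sharp Gaussian ranges for
ordinary sums under a gap are given in \cite{P4}. To our knowledge, neither the
sufficiency of \eqref{range} for $q>3$ under these assumptions alone nor its
necessity for all estimators was known.

Outside the range \eqref{gaussrange}, neither $T_n$ nor its bootstrap version need be
close to $Z_n$. We compare both with a conditionally Gaussian vector built to have
the same third moments, a device used for ordinary sums by Zhilova \cite{Zh}. The
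test functions are made of exponential sums, as in \cite{CCK13}. Two facts, versions
of which are used in \cite{CC,SZ}, make marginal moments sufficient. The gap limits
the number of components that come close to the maximum, and a single observation
of any size can raise a self-normalized sum at height $x$ by only $O(1/x)$. To
exploit both at once we split the faces of a hyper-rectangle into blocks, each with
its own scale and accuracy. The errors then form a geometric series, and no
logarithmic factor is lost in \eqref{range}.

Section \ref{sec:main} contains the bootstrap theorem and the invariance principle.
Section \ref{sec:t} applies them to Student's statistic. Section \ref{sec:opt} gives
the optimal cut-off, and Section \ref{sec:pf} contains all proofs.

\section{Bootstrap for self-normalized sums}\label{sec:main}

In this section the $X_i$ need not be identically distributed. For $0<\delta\le2$ we
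use the Lyapunov ratio
\[
d_{n,\delta}=\Big(\sum_{i=1}^n\max_{1\le j\le p}
\E\big|X_{ij}/B_{nj}\big|^{2+\delta}\Big)^{-1/(2+\delta)} .
\]
The maximum is outside the expectation, so only marginal laws enter. For identically
distributed components this is the ratio used in \cite{Das}. For iid observations
with bounded standardized moments of order $2+\delta$, the quantity $d_{n,\delta}^2$
has order $n^{\delta/(2+\delta)}$.

\subsection{Growth of $p$ under marginal moments of order at most four}

Let $w_1,\dots,w_n$ be iid, independent of the data, with the mean zero law on the
two points $(1\pm\sqrt5)/2$ \cite{Mam}. Then
\begin{equation}\label{w}
w_i^2=w_i+1,\qquad \E w_i=0,\qquad \E w_i^2=\E w_i^3=1,\qquad 1/2\le|w_i|\le2 .
\end{equation}
With $\bar X_{nj}=S_{nj}/n$, define $T_n^*=(T_{n1}^*,\dots,T_{np}^*)$ by
\[
T^*_{nj}=\frac{\sum_{i=1}^nw_i(X_{ij}-\bar X_{nj})}
{\sqrt{\sum_{i=1}^nw_i^2(X_{ij}-\bar X_{nj})^2}} .
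\]
We write $\PP^*$ for probability conditional on the data.

\begin{theo}\label{th:boot}
Let $0<\delta\le2$, let $\E|X_{ij}|^{2+\delta}<\infty$ for all $i,j$, and let
\eqref{gap} hold with $0<a\le1$. There are $C,c>0$, depending only on $a$, such that
\[
\sup_{A\in\Are}\E\big|\PP^*(T_n^*\in A)-\PP(T_n\in A)\big|
\le C\Big(\frac{\log 2p}{d_{n,\delta}^2}\Big)^{c}.
\]
\end{theo}

The bootstrap is therefore consistent whenever $\log 2p=o(d_{n,\delta}^2)$. This is
the condition of \cite{Das}, now available up to $\delta=2$ and for dependent, skewed
components. The procedure uses neither $\delta$ nor $a$. We have not tried to
optimize $c$, and our proof gives a small value.

The two most common schemes do not have this property. The Gaussian multiplier
bootstrap uses the components
$\sum_ig_i(X_{ij}-\bar X_{nj})/\{\sum_i(X_{ij}-\bar X_{nj})^2\}^{1/2}$ with iid
standard normal $g_i$. Efron's bootstrap-$t$, in self-normalized form, computes $T_n$
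from $n$ draws with replacement from the centered observations.

\begin{proposition}\label{pr:fail}
For $p=n^9$ there are iid symmetric observations, with bounded standardized fourth
moments and satisfying \eqref{gap} with $a=0.1$, for which
\[
\PP\Big(\max_j|T_{nj}|\le\sqrt{1.9\log n}\Big)\to1,
\]
while the estimates of this probability given by the Gaussian multiplier bootstrap
and by Efron's bootstrap-$t$ both tend to $0$ in probability.
\end{proposition}

\begin{remark}
The hyper-rectangle in Theorem \ref{th:boot} may not be chosen after seeing the
data. In the example of Proposition \ref{pr:fail} some components are dominated by
one observation, and their bootstrap laws concentrate near $\{-1,1\}$. For maxima
over a fixed set of components, the supremum over thresholds can be taken inside the
expectation; see Theorem \ref{th:t}.
\end{remark}

\subsection{An invariance principle}

Put $r=2$ if $\delta\le1$ and $r=3$ if $1<\delta\le2$. For $A\in\Are$ and $u>0$, let
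$A^u$ and $A^{-u}$ be obtained by moving every finite endpoint a distance $u$ outwards
and inwards respectively. The set $A^{-u}$ may be empty.

\begin{theo}\label{th:inv}
Assume the conditions of Theorem \ref{th:boot}. Let $X_1',\dots,X_n'$ be independent
random vectors with finite moments of order $2+\delta$ such that, for every $i$, $X_i'$
and $X_i$ have the same mixed moments of order at most $r$. Let $T_n'$ be their
self-normalized sum, let $d$ be the smaller of the two Lyapunov ratios, and put
$\Delta=d^{-2}\log2p$. The following hold with $C,c>0$ depending only on $a$.
\begin{itemize}
\item[(a)] $\sup_{A\in\Are}|\PP(T_n\in A)-\PP(T_n'\in A)|\le C\Delta^c$.
\item[(b)] If $r=2$, or if $\E X_{ij}X_{ik}X_{il}=0$ for all $i,j,k,l$, then
\[
\sup_{A\in\Are}|\PP(T_n\in A)-\PP(Z_n\in A)|\le C\Delta^c.
\]
\item[(c)] $\PP(T_n\in A^u\setminus A^{-u})\le C(u\sqrt{\log2p}+\Delta^c)$ for all
$A\in\Are$ and $u>0$.
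\end{itemize}
\end{theo}

\begin{remark}
For $\delta\le1$, the range of dimensions in (b) is known from \cite{CC,SZ}, and
\cite{SZ} has the sharp error for iid observations. In that case our deduction of
bootstrap consistency could start from their results. The new case is
$1<\delta\le2$, where (a) and (c) remain valid although the Gaussian approximation
may fail.
\end{remark}

\section{An application to Student's t statistic}\label{sec:t}

Now let $n\ge2$ and let the $X_i$ have a common unknown mean $\mu$. Define
\[
W_{nj}=\frac{\sqrt n(\bar X_{nj}-\mu_j)}{s_{nj}},\qquad
s_{nj}^2=\frac1{n-1}\sum_{i=1}^n(X_{ij}-\bar X_{nj})^2 .
\]
Let $W^*_{nj}$ be Student's statistic, for the hypothesis of mean zero, computed from
the numbers $w_i(X_{ij}-\bar X_{nj})$, $1\le i\le n$. It does not involve $\mu$. A
nonzero number divided by zero is read as $\pm\infty$, and unbounded intervals are
taken to contain their infinite endpoints.

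Fix a nonempty set $J\subset\{1,\dots,p\}$. Let $M_J=\max_{j\in J}|W_{nj}|$ and
$M_J^*=\max_{j\in J}|W_{nj}^*|$, and put
$c_J^*(\alpha)=\inf\{x:\PP^*(M_J^*\le x)\ge1-\alpha\}$.

\begin{theo}\label{th:t}
Suppose that the vectors $X_i-\mu$ satisfy the conditions of Theorem \ref{th:boot}.
Then that theorem holds for $(W_n,W_n^*)$ in place of $(T_n,T_n^*)$. Moreover, with
$C,c>0$ depending only on $a$,
\[
\E\sup_x\big|\PP^*(M^*_J\le x)-\PP(M_J\le x)\big|
+\sup_{0<\alpha<1}\big|\PP\big(M_J\le c_J^*(\alpha)\big)-(1-\alpha)\big|
\le C\Big(\frac{\log 2p}{d_{n,\delta}^2}\Big)^{c}.
\]
The same is true for maxima without absolute values.
\end{theo}

For example, take iid observations with bounded marginal kurtosis and a fixed gap.
The intervals $\bar X_{nj}\pm c_J^*(\alpha)s_{nj}/\sqrt n$, $j\in J$, then have
simultaneous coverage tending to $1-\alpha$ whenever $\log p=o(n^{1/2})$. Since
$c_J^*(\alpha)$ increases with $J$, these critical values can also be used in the
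step-down method of Romano and Wolf \cite{RW}. That method makes a false rejection
only if $M_J>c^*_J(\alpha)$ for the set $J$ of true hypotheses, so its familywise
error is at most $\alpha+o(1)$ in the same range.

\section{The optimal cut-off}\label{sec:opt}

Let $\mathcal P_p(q,K,a)$ be the class of laws on $\R^p$ with mean zero, finite
positive variances, correlations at most $1-a$ between distinct components, and
$\E|X_{1j}|^q\le K(\E X_{1j}^2)^{q/2}$ for all $j$. For iid observations define
\[
\mathfrak R_{n,p}(q,K,a)=\sup_{A\in\Are}\ \inf_{\widehat P}\
\sup_{P\in\mathcal P_p(q,K,a)}\E_P\big|\widehat P-\PP_P(T_n\in A)\big| .
\]
The infimum is over all estimators based on $X_1,\dots,X_n$. They may use $A,q,K,a$
and the fact that the mean is zero.

\begin{theo}\label{th:opt}
Fix $q>2$, $K>1$ and $0<a<1$. For every sequence $p=p_n$,
\[
\mathfrak R_{n,p}(q,K,a)\to0\quad\Longleftrightarrow\quad
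\log p=o\big(n^{\min\{1-2/q,\,1/2\}}\big).
\]
In this range the estimator $\PP^*(T_n^*\in A)$ is consistent uniformly in $A$ and $P$.
\end{theo}

For $q\le4$ the obstruction is a large observation that may be absent from the
sample. For $q>4$ it comes from dependence alone, and all components in our example
are Rademacher variables. Once $\log p$ has order $\sqrt n$, changing a correlation by
$O(n^{-1/2})$ can move the maximum by as much as its own fluctuations. Theorem
\ref{th:opt} concerns estimation of the law of $T_n$. It does not exclude tests of the
correct level outside the range \eqref{range}.

The gap cannot be omitted, whatever the estimator.

\begin{proposition}\label{pr:nogap}
If $q>2$, $K>1$ and $p\ge n^{q/2-1}$, then $\liminf_n\mathfrak R_{n,p}(q,K,0)>0$.
\end{proposition}

\section{Proofs of the Results}\label{sec:pf}

Write $\bar\Phi$ for the standard normal upper tail and $x_+=\max(x,0)$. Until the
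proof of Theorem \ref{th:opt} we put $q=2+\delta$, so that $r<q\le r+1\le4$. In the
proofs of Theorems \ref{th:boot}--\ref{th:t}, the positive constants $C,c$ depend
only on $a$ and may change from line to line.

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:tail}
Let $y_1,\dots,y_n$ be independent and centered, with $v=\sum_i\E y_i^2\le1$ and
$\sum_i\E|dy_i|^q\le C_0$ for some $d>0$. Put $\bar y_i=y_iI(|y_i|\le1/d)$.
\begin{itemize}
\item[(i)] With $C$ depending only on $C_0$,
\[
\E\exp\Big(d^2\Big|\sum_i\bar y_i^2-v\Big|\Big)\le C,\qquad
\E\exp\Big(s\sum_i\bar y_i\Big)\le Ce^{vs^2}\quad(|s|\le d).
\]
\item[(ii)] If $S=\sum_iy_i$, $V^2=\sum_iy_i^2$ and $L\ge1$, then
$\PP(|S|\ge11LV,\ V^2\ge1/2)\le4e^{-2L^2}$.
\end{itemize}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:tail}:}
Each of the numbers $\sum_i\E(d\bar y_i)^4$, $d^2(v-\sum_i\E\bar y_i^2)$ and
$d\sum_i|\E\bar y_i|$ lies in $[0,C_0]$. Part (i) follows by applying
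$e^u\le1+u+u^2$, $|u|\le1$, with $u=\pm d^2\bar y_i^2$ and $u=s\bar y_i$.

Part (ii) is a standard symmetrization. For an independent copy $(y_i')$,
Chebyshev's and Markov's inequalities give $\PP(|S'|\le2,V'\le2)\ge1/2$. The event in
(ii) implies $|S|\ge2L(V+2)+2$. When both events occur, $S\neq S'$ and
$|S-S'|\ge2L\{\sum_i(y_i-y_i')^2\}^{1/2}$. By Hoeffding's inequality, conditionally on
the $|y_i-y_i'|$, this has probability at most $2e^{-2L^2}$. \qed

\begin{lem}\label{lem:gauss}
Let $(Z_1,\dots,Z_m)$ be centered Gaussian with unit variances and correlations
$\rho_{jk}$. Let $D_j=\kappa_jZ_j-h_j$, where $\kappa_j\ge1/2$ and $h_j\in\R$, and let
$D=\max_jD_j$.
\begin{itemize}
\item[(i)] $\PP(|D|\le u)\le Cu\sqrt{\log2m}$ for $u>0$, with an absolute constant $C$.
\item[(ii)] Suppose that $\kappa_j-\kappa_k\rho_{jk}\ge a/4$ for all $j\ne k$, where
$0<a\le1$. Then for $0<u\le L^2$,
\[
\sum_{j=1}^m\PP(D_j>D-u/L,\ Z_j\le2L)\le\exp(16u/a^2).
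\]
\end{itemize}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:gauss}:}
Part (i) is Nazarov's inequality; see \cite[Theorem 1]{Naz}. For (ii), let
$E_j\subset\R^m$ describe the $j$th event. Put $s=4u/(aL)$ and
$\rho_j=(\rho_{j1},\dots,\rho_{jm})$. Translating $Z$ by $s\rho_j$ increases every
difference $D_j-D_k$, $k\ne j$, by at least $u/L$. Hence $j$ is the unique maximizing
index on $E_j+s\rho_j$, and these $m$ sets are disjoint. The Gaussian shift formula,
which is valid also for singular covariances, gives
\[
\PP(Z\in E_j+s\rho_j)=\E\big[e^{-sZ_j-s^2/2}I(Z\in E_j)\big]
\ge e^{-2Ls-s^2/2}\,\PP(Z\in E_j).
\]
Sum over $j$ and use $2Ls+s^2/2\le16u/a^2$. \qed

\medskip
The next lemma is deterministic. Its error term involves weighted averages over
components, which is why marginal moments will be enough.

\begin{lem}\label{lem:taylor}
Let $\Psi:\R^m\to\R$ be smooth, with $\Psi$ and its partial derivatives up to order four
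bounded by $C_0$. For $1\le l\le m$ let $H_l=\sum_j\psi_{lj}$ and
$H_l'=\sum_j\psi_{lj}'$ be finite sums of positive numbers such that
\begin{equation}\label{ratio}
\psi'_{lj}/\psi_{lj}=1+\sum_{\nu=1}^rP_{lj\nu}+R_{lj},\qquad
|P_{lj\nu}|\le\eta_{lj}^\nu,\qquad|R_{lj}|\le\eta_{lj}^q .
\end{equation}
Put $\pi_{lj}=\psi_{lj}/H_l$ and $\varrho=\sum_l(\sum_j\pi_{lj}\eta_{lj}^q)^{1/q}$. Then
\[
\big|\Psi(\log H_1',\dots,\log H_m')-\Psi(\log H_1,\dots,\log H_m)-\Pi\big|\le C\varrho^q,
\qquad|\Pi|\le C(\varrho+\varrho^r).
\]
Here $\Pi$ is a polynomial in the $P_{lj\nu}$ whose coefficients depend only on $\Psi$ and
the $\psi_{lj}$. In each of its monomials the indices $\nu$ add up to at most $r$. The
constant $C$ depends only on $C_0$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:taylor}:}
Let $Y_l=H_l'/H_l-1$. Then $Y=Y^{(1)}+\dots+Y^{(r)}+R$, where
$Y_l^{(\nu)}=\sum_j\pi_{lj}P_{lj\nu}$ and $R_l=\sum_j\pi_{lj}R_{lj}$. Jensen's inequality
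gives $\|Y^{(\nu)}\|_1\le\varrho^\nu$ and $\|R\|_1\le\varrho^q$.

Let $g(y)=\Psi((\log H_l+\log(1+y_l))_l)$. On $\{\|y\|_\infty\le1/2\}$ its partial
derivatives up to order four are bounded by $C$. So the corresponding multilinear
forms have norm at most $C$ with respect to $\|\cdot\|_1$. Define
\[
\Pi=\sum_{s=1}^r\frac1{s!}\sum_{\nu_1+\dots+\nu_s\le r}
D^sg(0)\big[Y^{(\nu_1)},\dots,Y^{(\nu_s)}\big].
\]
This has the stated form and bound. If $\varrho\le1/8$, then $\|Y\|_1\le4\varrho\le1/2$,
and Taylor's formula gives
$|g(Y)-g(0)-\Pi|\le C(\varrho^{r+1}+\varrho^q)\le C\varrho^q$. If $\varrho>1/8$, both
$|g(Y)-g(0)|$ and $|\Pi|$ are at most $C\varrho^q$. \qed

\subsection{Proofs of the main results}\

\medskip
\noindent{\bf Proof of Theorem \ref{th:inv}:}
We may assume $\Delta\le\Delta_0$ for a small $\Delta_0>0$ depending only on $a$. Then
$d$ is large. Put $\xi_{ij}=X_{ij}/B_{nj}$, $\xi'_{ij}=X'_{ij}/B_{nj}$ and
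$\sigma_{ij}^2=\E\xi_{ij}^2$. Let $\beta_i$ be the largest $L^q$ norm among the
variables $\xi_{ij},\xi_{ij}'$, $1\le j\le p$. Then
\begin{equation}\label{beta}
\sigma_{ij}\le\beta_i\le1/d,\qquad\sum_i(d\beta_i)^q\le2 .
\end{equation}

\medskip
\emph{Step 1: The reference vector.}
For (a) and (c), put $\theta=1/2$ and let $\tilde w_i$ be two-point variables with mean
$0$, variance $1/2$ and third moment $1$. For (b), put $\theta=1$ and $\tilde w_i=0$.
Let $y_i$ be $\tilde w_i$ times a copy of $\xi_i$, and let $G_i$ be centered Gaussian
with the covariance of $\xi_i$. These weights, copies and Gaussian vectors are mutually
independent and independent of the data. We consider two kinds of rows
$(\xi_j,\zeta_j)_{j\le p}$:
\[
\text{data rows }\big(\xi'_{ij},\ \xi_{ij}'^2\big)_{j\le p},\qquad
\text{reference rows }\big(\sqrt\theta\,G_{ij}+y_{ij},\ \theta\sigma_{ij}^2+y_{ij}^2\big)_{j\le p}.
\]
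Give $\xi_j$ weight one and $\zeta_j$ weight two. The nonconstant monomials of weight
at most three are $\xi_j$, $\xi_j\xi_k$, $\zeta_j$, $\xi_j\xi_k\xi_l$ and $\xi_j\zeta_k$.
Checking each of them shows that
\begin{equation}\label{match}
\text{every polynomial of weight at most $r$ has the same mean on the two $i$th rows.}
\end{equation}

Truncate the reference rows by replacing $y_{ij}$ with $y_{ij}I(|y_{ij}|\le1/d)$. Let
$(S^\circ,U^\circ)$ be the sum of the truncated reference rows and $(S',U')$ the sum of
the data rows. Put $T_j^\circ=S_j^\circ/\sqrt{U_j^\circ}$, and note that
$U_j^\circ\ge\theta\ge1/2$. Let $\mathcal U=\{\max_j|U_j^\circ-1|\le a/4\}$. Lemma
\ref{lem:tail}(i) gives
\begin{gather}
\PP(\mathcal U^c)+\PP\big(\min_jU_j'<1/2\big)\le Cpe^{-ad^2/4}\le C\Delta,\label{U}\\
\PP(|T_j^\circ|\ge x)\le Ce^{-x^2/8}\qquad(0\le x\le d).\label{Ttail}
\end{gather}

The vector $Z=\sum_iG_i$ has the law of $Z_n$. Given the $y_i$, the variable $T_j^\circ$
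is $\kappa_jZ_j$ plus a constant, where $\kappa_j=(\theta/U_j^\circ)^{1/2}$. On
$\mathcal U$ we have $\kappa_j\ge1/2$ and $\kappa_k/\kappa_j\le1+a/2$. Hence \eqref{gap}
implies $\kappa_j-\kappa_k\rho_{jk}\ge\kappa_ja/2\ge a/4$ for $j\ne k$. So Lemma
\ref{lem:gauss} applies conditionally on the $y_i$, on the event $\mathcal U$.

We shall prove
\begin{equation}\label{goal}
\sup_{A\in\Are}|\PP(T_n'\in A)-\PP(T^\circ\in A)|\le C\Delta^c .
\end{equation}
The same proof applies to $T_n$, with the same $d$ and $T^\circ$. This gives (a). It
gives (b) because then $T^\circ=Z$. It gives (c) by \eqref{U} and Lemma
\ref{lem:gauss}(i), applied to the at most $2p$ finite constraints of $A$.

\medskip
\emph{Step 2: Blocks and test functions.}
Put $b=a^2/128$ and $\lambda=4/b$. A constant $\gamma\in(0,1/16]$, depending only on $a$,
will be fixed in Step 4, and $\Delta_0$ is chosen after $\gamma$. Define
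\[
L_k^2=2^k\gamma\log d,\qquad\epsilon_k=(L_k/d)^\gamma,\qquad0\le k\le\bar k,
\]
where $\bar k$ is the least $k\ge0$ with $e^{L_k^2}\ge2p$. Then
$L_{\bar k}^2/d^2\le\max(1/d,2\Delta)\le2\sqrt\Delta$. For small $\Delta_0$,
\begin{equation}\label{scales}
bL_0^2\ge8,\qquad e^{-L_k^2}\le d^{-\gamma}\le\epsilon_k\le\tfrac12,\qquad
L_0^2\le2\log(1/\epsilon_0),\qquad\sum_{k\le\bar k}\epsilon_k\le C\Delta^c .
\end{equation}

A \emph{block of level $k$} is a set
$Q=\{t\in\R^p:\varsigma t_j\le x_j\text{ for all }j\in J\}$, where
$\varsigma\in\{-1,1\}$, $1\le|J|\le e^{L_k^2}$ and $|x_j|\le11L_k$. If $k\ge1$ we also
require $x_j\ge bL_k$. A set is \emph{admissible} if it is an intersection of blocks, with
at most two of each level.

Fix three smooth nondecreasing functions.
\begin{itemize}
\item $\vartheta$ on $[0,\infty)$ satisfies $\vartheta\ge1/8$,
$1/2\le\vartheta'\le1$, and $\vartheta(u)=u$ for $u\ge1/2$.
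\item $\omega$ is $1$-Lipschitz, equals the identity on $[-b/4,22]$, and is constant on
each of $(-\infty,-b/2]$ and $[23,\infty)$.
\item $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
\end{itemize}
Put $\varphi(h)=1-\chi(2h-1)$, so that $\varphi=1$ for $h\le1/2$ and $\varphi=0$ for $h\ge1$.

For $(S,U)\in\R^p\times[0,\infty)^p$ let $t_j=S_j/\sqrt{\vartheta(U_j)}$. Given a block $Q$
of level $k$, write $L=L_k$ and $\epsilon=\epsilon_k$, and set
\begin{gather*}
z_j=L^2\omega\Big(\frac{\varsigma t_j-x_j}{L}\Big),\qquad H=1+\sum_{j\in J}e^{\lambda z_j},\\
H^+=\epsilon+\sum_{j\in J}e^{\lambda z_j}\big\{\epsilon+\chi(z_j/\epsilon)\big\},\qquad
H^-=\epsilon+\sum_{j\in J}e^{\lambda z_j}\big\{\epsilon+\chi(1+z_j/\epsilon)\big\},\\
F_Q^+=\varphi\big(H^+/(2\epsilon H)\big),\qquad F_Q^-=\varphi(H^-).
\end{gather*}
Let $M=\max_{j\in J}z_j$, so that $t\in Q$ exactly when $M\le0$. If $M\le0$ then
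$H^+=\epsilon H$, and if $M>0$ then $H^-\ge1$. Therefore
\[
0\le F_Q^-\le I(t\in Q)\le F_Q^+\le1 .
\]
Furthermore,
\begin{equation}\label{equal}
F_Q^+=F_Q^-\quad\text{whenever}\quad|M|>\epsilon\ \text{ and }\ He^{-\lambda M_+}\le1/(2\epsilon).
\end{equation}
Indeed, under these conditions $M<-\epsilon$ gives $H^-=\epsilon H\le1/2$, while
$M>\epsilon$ gives $H^+\ge\epsilon H+e^{\lambda M}\ge3\epsilon H$.

For an admissible set $A$, let $F^\pm$ be the product of the $F_Q^\pm$ over its blocks. Then
\begin{equation}\label{sandwich}
F^-\le I(t\in A)\le F^+,\qquad F^+-F^-\le\sum_Q(F_Q^+-F_Q^-).
\end{equation}

\medskip
\emph{Step 3: The smoothing error.}
In this step all functions are evaluated at $(S^\circ,U^\circ)$, where $t=T^\circ$. For a
block $Q$ let
\[
\mathcal G=\mathcal U\cap\{|Z_j|\le2L,\ |T_j^\circ|<11L\text{ for all }j\in J\}.
\]
By \eqref{Ttail} and \eqref{scales},
$\PP(\mathcal U\setminus\mathcal G)\le Ce^{-L^2}\le C\epsilon$. Put
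$\tilde z_j=L(\varsigma T_j^\circ-x_j)$ and $\tilde M=\max_{j\in J}\tilde z_j$, and let $N(u)$
count the $j\in J$ with $\tilde z_j>\tilde M-u$. Lemma \ref{lem:gauss} gives
\begin{equation}\label{count}
\PP(|\tilde M|\le\epsilon,\ \mathcal U)\le C\epsilon,\qquad
\E[N(u);\mathcal G]\le e^{16u/a^2}\quad(0<u\le L^2).
\end{equation}

On $\mathcal G$, either $z_j=\tilde z_j$ or both numbers are at most $-bL^2/4$. So $M=\tilde M$
whenever $M>-bL^2/4$, and in particular $\PP(|M|\le\epsilon,\mathcal G)\le C\epsilon$.

The indices with $z_j-M_+\le-bL^2/4$ contribute at most $|J|e^{-\lambda bL^2/4}\le1$ to
$He^{-\lambda M_+}$. Any other index satisfies $u-1\le\tilde M-\tilde z_j<u$ for some integer
$1\le u\le L^2$, and contributes at most $e^{-\lambda(u-1)}$. Since $\lambda\ge16/a^2+1$,
\[
\E[He^{-\lambda M_+};\mathcal G]\le2+\sum_{1\le u\le L^2}e^{-\lambda(u-1)}e^{16u/a^2}\le C .
\]
Markov's inequality and \eqref{equal} now give $\PP(F_Q^+\ne F_Q^-,\,\mathcal U)\le C\epsilon$.
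Summing over the blocks, and using \eqref{U} and \eqref{scales}, we obtain
\begin{equation}\label{smooth}
\E(F^+-F^-)(S^\circ,U^\circ)\le C\Delta^c .
\end{equation}

\medskip
\emph{Step 4: Replacement of the rows.}
Let $\psi=\psi(S_j,U_j)$ be the $j$th summand of $H$, $H^+$ or $H^-$ for a block of level
$k$. We first bound the factor by which one row can increase $\psi$. Take $\varsigma=1$; the
other sign is symmetric. Let $t_j^{\rm new}$ be the value of $t_j$ after the row is added.

Suppose $k\ge1$. As a function of $t_j$, the quantity $z_j$ is nondecreasing, $L$-Lipschitz,
and constant for $t_j\le bL/2$. Put $t_*=\max(t_j,bL/2)$. For a data increment $(\xi,\xi^2)$ we
have $\vartheta(U_j+\xi^2)\ge\vartheta(U_j)+\xi^2/2$. The Cauchy--Schwarz inequality therefore
gives
\[
t_j^{\rm new}\le\frac{t_*\sqrt{\vartheta(U_j)}+|\xi|}{\sqrt{\vartheta(U_j)+\xi^2/2}}
\le\sqrt{t_*^2+2}\le t_*+\frac2{bL}.
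\]
Thus $z_j$ increases by at most $2/b$, however large $\xi$ is. For a truncated reference row,
$t_j^{\rm new}\le t_*+3(|G_{ij}|+1/d)$, and $z_j$ increases by at most $3L|G_{ij}|+3$.

If $k=0$, the entire oscillation of $z_j$ is at most $24L_0^2\le48\log(1/\epsilon_0)$. At every
level, the factors in braces in $H^\pm$ change by a ratio of at most $2/\epsilon$. As
$\epsilon\le1/2$, it follows that
\begin{equation}\label{jump}
\frac{\psi^{\rm new}}{\psi}\le\Gamma:=
\begin{cases}
\epsilon^{-C_1}&\text{for a data row},\\
\epsilon^{-C_1}e^{3\lambda L|G_{ij}|}&\text{for a truncated reference row}.
\end{cases}
\end{equation}
Here $C_1\ge1$ depends on $a$ but not on $\gamma$. We now fix $\gamma=1/(16C_1)$.

Next we bound derivatives. Put $\Theta=L/\epsilon^2$, so that $\Theta/d\le(L/d)^{1/2}\le1$. As
a function of $Lt_j$, the function $\log\psi$ has $s$th derivative at most $C\epsilon^{-2s}$ in
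absolute value for $1\le s\le4$. It is locally constant outside $\{|t_j|\le34L\}$. On that set,
$|\partial_{S_j}^l\partial_{U_j}^m(Lt_j)|\le CL^{l+2m}$ for $1\le l+m\le4$. By the chain rule,
we have everywhere
\begin{equation}\label{deriv}
|\partial_{S_j}^l\partial_{U_j}^m\log\psi|\le C\Theta^{l+2m},\qquad1\le l+m\le4 .
\end{equation}

Let $(\xi,\zeta)$ be the $j$th entry of the data row or of the \emph{untruncated} reference
row, and put $v=|\xi|+\sqrt\zeta$. Let $P_\nu$ be the coefficient of $u^\nu$ in the Taylor
expansion of
\[
u\longmapsto\psi(S_j+u\xi,\,U_j+u^2\zeta)/\psi(S_j,U_j)
\]
at zero. It is a homogeneous polynomial of weight $\nu$ in $(\xi,\zeta)$, with coefficients
depending only on $(S_j,U_j)$. By \eqref{deriv}, $|P_\nu|\le C(\Theta v)^\nu$. Define
$R=\psi^{\rm new}/\psi-1-\sum_{\nu=1}^rP_\nu$, where $\psi^{\rm new}$ uses the truncated row in
the reference case. There are three cases.
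\begin{itemize}
\item If $\Theta v\le1$ and the entry is not truncated, Taylor's formula and \eqref{deriv} give
$|R|\le C(\Theta v)^{r+1}\le C(\Theta v)^q$.
\item If $\Theta v\le1$ and the entry is truncated, then $dv>1$. The actual increment is
$(\sqrt\theta G_{ij},\theta\sigma_{ij}^2)$, where $\sqrt\theta|G_{ij}|\le v$ and
$\theta\sigma_{ij}^2\le v^2$. So \eqref{deriv} gives $|R|\le C\Theta v\le C(\Theta/d)(dv)^q$.
\item If $\Theta v>1$, then \eqref{jump} gives $|R|\le C\Gamma(\Theta v)^q$.
\end{itemize}
In all cases $|R|\le C\Gamma(\Theta/d)(dv)^q$. Since $q\le4$, condition \eqref{ratio} holds with
\[
\eta=C\Gamma(\Theta/d)^{1/4}dv .
\]
This variable depends on the added row and not on $(S,U)$. Since $L\sigma_{ij}\le1$ and
$G_{ij}$ is independent of $y_{ij}$, both kinds of $i$th row satisfy
\begin{equation}\label{eta}
(\E\eta^q)^{1/q}\le C\epsilon^{-C_1}(L/d)^{1/8}d\beta_i=C(L_k/d)^{1/16}d\beta_i .
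\end{equation}
For the constant summands of $H$ and $H^\pm$ take $\eta=0$.

Each $F^\pm$ is a function $\Psi$ of the logarithms of the sums $H,H^\pm$ belonging to its
blocks. It is a product of $[0,1]$-valued factors in disjoint variables, and $\varphi\circ\exp$
has bounded derivatives. Hence Lemma \ref{lem:taylor} applies with an absolute constant $C_0$,
whatever the number of blocks.

Replace the truncated reference rows by the data rows one at a time. At step $i$, condition on
the sum $(S,U)$ of the other $n-1$ rows. The weights $\pi_{lj}$ are then fixed. The term $\Pi$ is
the same polynomial of weight at most $r$ for the two rows, so its two means agree by
\eqref{match}. Minkowski's inequality and \eqref{eta} bound the conditional mean of $\varrho^q$ by
\[
C\Big(\sum_{k\le\bar k}(L_k/d)^{1/16}\Big)^q(d\beta_i)^q\le C\Delta^c(d\beta_i)^q .
\]
Summing over $i$ and using \eqref{beta}, we get
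\[
|\E F^\pm(S',U')-\E F^\pm(S^\circ,U^\circ)|\le C\Delta^c .
\]
At $(S',U')$ we have $t=T_n'$ unless $\min_jU_j'<1/2$. Together with \eqref{U},
\eqref{sandwich} and \eqref{smooth}, this proves the bound in \eqref{goal} for admissible sets.

\medskip
\emph{Step 5: General hyper-rectangles.}
Describe $A$ by $2p$ constraints $\varsigma_ft_{j(f)}\le x_f$, numbered so that
$x_1\le\dots\le x_{2p}\le\infty$. Let $k(f)$ be the least $k\ge0$ with $f\le e^{L_k^2}$.

Suppose first that $x_f\ge bL_{k(f)}$ whenever $k(f)\ge1$. Replace each $x_f$ by the nearest
point of $[-11L_{k(f)},11L_{k(f)}]$. Grouping constraints by level and sign shows that the new set
is admissible. Membership changes only if $|t_{j(f)}|\ge11L_{k(f)}$ for some $f$. By Lemma
\ref{lem:tail}(ii), \eqref{U} and \eqref{Ttail}, this has probability at most
$C\Delta+C\sum_ke^{-L_k^2}\le C\Delta^c$, for both $T_n'$ and $T^\circ$. So the bound holds for $A$.

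Otherwise $x_f<bL_k$ for some $f$ with $k=k(f)\ge1$. Write $L=L_k$. Then $f>e^{L^2/2}$, and at
least half of the first $f$ constraints have the same sign. Hence $A$ lies in a block $Q$ of level
$k$ with all thresholds equal to $bL$ and $|J|\ge e^{L^2/2}/2$. On $\{T^\circ\in Q\}$, every
$j\in J$ with $|T_j^\circ|<bL$ is counted in $N(2bL^2)$. By \eqref{Ttail} and \eqref{count},
\[
|J|\big\{\PP(T^\circ\in Q,\ \mathcal G)-Ce^{-b^2L^2/8}\big\}\le e^{32bL^2/a^2}=e^{L^2/4}.
\]
Since $e^{-L^2}\le d^{-\gamma}$, this gives $\PP(T^\circ\in Q)\le C\Delta^c$. The set $Q$ is
admissible, so also $\PP(T_n'\in Q)\le C\Delta^c$. Both probabilities of $A$ are therefore at most
$C\Delta^c$. This completes the proof of \eqref{goal}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:boot}:}
Let $d=d_{n,\delta}$, and assume again that $\Delta=d^{-2}\log2p$ is small. We first treat the
uncentered version
\[
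\tilde T_j=\tilde S_j/\tilde V_j,\qquad\tilde S_j=\sum_iw_iX_{ij},\qquad
\tilde V_j^2=\sum_iw_i^2X_{ij}^2,
\]
by Hoeffding's device of two independent resamples \cite{Hoe}. Let $(w_i')$ and $(X_i')$ be
independent copies of the weights and the data. The $2p$-dimensional vectors
\[
(X_i,X_i')\qquad\text{and}\qquad(w_iX_i,\,w_i'X_i)
\]
have the same mixed moments of order at most $r$. For a monomial in one half this follows from
\eqref{w}. A monomial of degree at most three that involves both halves is linear in one of them,
so it has mean zero for both vectors. Condition \eqref{gap} holds, and both Lyapunov ratios are at
least $d/2$.

Apply Theorem \ref{th:inv}(a) to $A\times\R^p$ and to $A\times A$. This gives
\[
\big|\E\,\PP^*(\tilde T\in A)^m-\PP(T_n\in A)^m\big|\le C\Delta^c,\qquad m=1,2 .
\]
Expanding the square, we find that for all $A\in\Are$,
\begin{equation}\label{L2}
\E\big\{\PP^*(\tilde T\in A)-\PP(T_n\in A)\big\}^2\le C\Delta^c .
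\end{equation}

It remains to account for centering. Put $L^2=\log(2pd)$ and $\Delta_1=L^2/d^2\le3\sqrt\Delta$.
H\"older's inequality gives $d^2\le n^{1-2/q}\le\sqrt n$, so $L^2/\sqrt n\le\Delta_1$. Let
$\mathcal E$ be the event that $|\sum_iw_i|\le\sqrt{n/\Delta_1}$ and that, for all $j$, $V_{nj}>0$ and
$|T_{nj}|,|\tilde T_j|\le11L$. Lemma \ref{lem:tail} and Chebyshev's inequality give
\[
\PP(\mathcal E^c)\le\Delta_1+8pe^{-2L^2}+Cpe^{-d^2/2}\le C\sqrt\Delta .
\]
Since $w_i^2=w_i+1$, the numerator and the squared denominator of $T_{nj}^*$ are
\[
\tilde S_j-\bar X_{nj}\sum_iw_i\qquad\text{and}\qquad
\tilde V_j^2-2\bar X_{nj}(\tilde S_j+S_{nj})+\bar X_{nj}^2\sum_iw_i^2 .
\]
We have $V_{nj}\le2\tilde V_j$. On $\mathcal E$ it follows that $|\bar X_{nj}|\le22L\tilde V_j/n$ and
$|\tilde S_j+S_{nj}|\le33L\tilde V_j$. So the squared denominator is $\tilde V_j^2(1+O(L^2/n))$, and
\[
\max_j|T_{nj}^*-\tilde T_j|\le C\Big(\frac L{\sqrt{n\Delta_1}}+\frac{L^3}n\Big)
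\le\frac{C\sqrt{\Delta_1}}L=:u .
\]
Consequently
\[
\PP^*(\tilde T\in A^{-u})-\PP^*(\mathcal E^c)\le\PP^*(T_n^*\in A)
\le\PP^*(\tilde T\in A^{u})+\PP^*(\mathcal E^c).
\]
Apply \eqref{L2} to $A^{\pm u}$ and use Theorem \ref{th:inv}(c), noting that
$u\sqrt{\log2p}\le C\Delta^{1/4}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:t}:}
We may take $\mu=0$. The map $x\mapsto x\{n/(n-1+x^2)\}^{1/2}$ extends to an odd increasing
bijection from $[-\infty,\infty]$ onto $[-\sqrt n,\sqrt n]$. It sends $W_{nj}$ to $T_{nj}$ and
$W_{nj}^*$ to $T_{nj}^*$. This proves the first assertion and reduces the others to the
corresponding maxima of $T_n$ and $T_n^*$.

Let $F$ and $F^*$ be their distribution function and conditional distribution function. By
Theorems \ref{th:boot} and \ref{th:inv}(c), a number $\eta=C\Delta^c$ bounds $\E|F^*(x)-F(x)|$ for
every $x$ and also bounds every jump of $F$. We may assume $\eta<1$. Put
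$m=\lceil\eta^{-1/2}\rceil$ and $x_l=F^{-1}(l/m)$ for $1\le l<m$. By monotonicity,
\[
\E\sup_x|F^*(x)-F(x)|\le\sum_{l<m}\E|F^*(x_l)-F(x_l)|+\frac1m+\eta\le C\sqrt\eta .
\]
So, outside an event of probability $C\eta^{1/4}$, the bootstrap quantile lies between
$F^{-1}(1-\alpha-\eta^{1/4})$ and $F^{-1}(1-\alpha+\eta^{1/4})$. Here $F^{-1}(s)$ is read as $-\infty$
for $s\le0$ and as $\infty$ for $s\ge1$. The coverage bound follows because
$s\le F(F^{-1}(s))\le s+\eta$ for $0<s<1$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:opt}:}
Sufficiency follows from Theorem \ref{th:boot} with $2+\delta=\min(q,4)$. For necessity, pass to a
subsequence on which $\log p\ge2c_0n^{\min\{1-2/q,1/2\}}$ for some $c_0>0$. For two laws $P_0,P_1$
and any estimator,
\begin{equation}\label{lecam}
\sum_{l=0}^1\E_{P_l}\big|\widehat P-\PP_{P_l}(T_n\in A)\big|
\ge\big|\PP_{P_0}(T_n\in A)-\PP_{P_1}(T_n\in A)\big|\int\min(dP_0^n,dP_1^n).
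\end{equation}
We construct laws and a set $A$ for which both factors on the right stay away from zero. Components
not mentioned below are independent Rademacher variables, unconstrained in $A$.

Let $Y^{(N)}$ be a sum of $N$ independent Rademacher variables divided by $\sqrt N$. Cram\'er's
theorem \cite[Chapter VIII]{Pet} gives
\begin{equation}\label{cramer}
\PP(Y^{(N)}>x)=(1+o(1))\,\bar\Phi(x)e^{-x^4/(12N)}
\end{equation}
uniformly for $0\le x\le CN^{1/4}$, for every fixed $C$.

\medskip
\emph{The case $q\le4$.}
Use $m=\lfloor\exp(c_0n^{1-2/q})\rfloor$ components. Under $P_0$ they are independent Rademacher
variables. Under $P_1$ the same $m$-vector is multiplied, independently with probability $1/n$, by
$\Lambda=((K-1)n)^{1/q}$. For large $n$, both laws are centered and uncorrelated, with variances at
least $1$ and $q$th absolute moments at most $K$. Since $P_1^n\ge(1-1/n)^nP_0^n$, the integral in
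\eqref{lecam} stays away from zero.

Define $x>0$ by $m\bar\Phi(x)e^{-x^4/(12n)}=1$, and let $A=\{t:\max_{j\le m}t_j\le x\}$. Then
$x^2\sim2c_0n^{1-2/q}$, and $x\Lambda/\sqrt n$ tends to some $u\in(0,\infty)$. Condition on the set of
multiplied observations, and suppose that it has a fixed size $k$. The first $m$ components of $T_n$
are then iid. If the $k$ multiplied signs in component $j$ have sum $s$, the event $T_{nj}>x$ becomes
\[
Y^{(n-k)}>x\sqrt{1+\frac{k\Lambda^2}{n-k}}-\frac{\Lambda s}{\sqrt{n-k}}
=x+\frac{ku^2/2-us+o(1)}x .
\]
Use \eqref{cramer} and average over $s$. The conditional probability of $T_{nj}>x$, multiplied by $m$,
tends to $h^k$, where $h=e^{-u^2/2}\cosh u<1$. Under $P_1$ the number $k$ is asymptotically Poisson
with mean one. Hence
\[
\PP_{P_0}(T_n\in A)\to e^{-1},\qquad
\PP_{P_1}(T_n\in A)\to\sum_{k\ge0}\frac{e^{-1}}{k!}\exp(-h^k)>e^{-1}.
\]

\medskip
\emph{The case $q>4$.}
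The construction is modelled on the two-level random energy model \cite{Der}. Put $\tau=(1-a)/4$,
$m_2=\lfloor e^{c_0\sqrt n}\rfloor$ and $m_1=\lfloor m_2^{\tau/16}\rfloor$. Index $m_1m_2\le p$
components by pairs $(j,k)$, and let $e_j,e_{jk}$ be independent Rademacher variables. With
probability $\tau_H=\tau+H/\sqrt n$ an observation is of the first type, with $(j,k)$ component $e_j$.
Otherwise that component is $e_{jk}$. Here $H\ge0$ is fixed. The marginals are Rademacher and the
correlations are $0$ or $\tau_H$, so this law lies in $\mathcal P_p(q,K,a)$ for large $n$.

Given the types, the law of the sample does not depend on $H$. The Hellinger affinity between the
laws of the type sequences for $\tau$ and $\tau_H$ is $(1-O(1/n))^n$. Thus the integral in
\eqref{lecam}, for these two laws, stays away from zero.

Define $x_1,x_2$ by $m_l\bar\Phi(x_l)=1$. Then $x_2^2\sim2c_0\sqrt n$ and $x_1/x_2\to\sqrt\tau/4$. Let
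$N$ be the number of observations of the first type. Condition on the types, assuming
$\tau/2\le N/n\le2\tau$, which has probability tending to one. Put $v_1=\sqrt{N/n}$ and
$v_2=\sqrt{1-N/n}$. All denominators equal $\sqrt n$, so the maximum of our components of $T_n$ is
\[
M=\max_{j,k}(v_1Y_j+v_2Y_{jk}),
\]
where the $Y_j$ and $Y_{jk}$ are independent copies of $Y^{(N)}$ and $Y^{(n-N)}$ respectively. We claim
that
\begin{equation}\label{grem}
M=v_1x_1+v_2x_2+O_{\PP}(1/x_2),
\end{equation}
uniformly in such $N$. Constants in this argument depend only on $\tau$ and $c_0$.

By \eqref{cramer}, the upper tails of all these variables are comparable to $\bar\Phi$ on
$(-\infty,2x_2]$. Hence $\max_jY_j=x_1+O_{\PP}(1/x_2)$. For a maximizing index $j$, independence gives
$\max_kY_{jk}=x_2+O_{\PP}(1/x_2)$. This proves the lower bound in \eqref{grem}.

For the upper bound, we have for large $n$ and all $s\ge0$,
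\[
m_1\PP(Y_j>x_1-s)\le Ce^{3x_1s/2},\qquad m_2\PP(Y_{jk}>x_2+s)\le Ce^{-x_2s}.
\]
These follow from the tail comparison and the usual bounds on the normal hazard rate, with
Hoeffding's inequality for $s>x_2$ in the second. The first implies
$\E\sum_je^{-2x_1(x_1-Y_j)_+}\le C$. Let $h>0$, and suppose that $\max_jY_j\le x_1+h/x_1$ and
$M>v_1(x_1+h/x_1)+v_2(x_2+h/x_2)$. Then some pair $(j,k)$ satisfies
\[
Y_{jk}>x_2+h/x_2+(v_1/v_2)(x_1-Y_j)_+ .
\]
Since $x_2v_1/v_2\ge2x_1$ for large $n$, the union bound shows that this has probability at most
$Ce^{-h}$. This proves \eqref{grem}.

Let $g(s)=x_1\sqrt s+x_2\sqrt{1-s}$, so that $v_1x_1+v_2x_2=g(N/n)$. We have
\[
\frac{x_2g'(\tau)}{\sqrt n}\to-c_2,\qquad c_2=c_0\Big(\frac1{\sqrt{1-\tau}}-\frac14\Big)>0 .
\]
Also $\sqrt n(N/n-\tau)$ has mean $H$ and variance at most $1$. By \eqref{grem} and the mean value
theorem, there is $C_*>0$, not depending on $H$, such that for each fixed $H$ and all large $n$,
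\[
\PP\big(|x_2(M-g(\tau))+c_2H|\le C_*\big)\ge3/4 .
\]
The event $M\le g(\tau)-3C_*/(2x_2)$ therefore has probability at most $1/4$ when $H=0$, and at least
$3/4$ when $H=3C_*/c_2$. It has the form $\{T_n\in A\}$ with $A\in\Are$, so \eqref{lecam} completes the
proof. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{pr:fail}:}
Let
\[
X_{ij}=\sqrt{0.9}\,e_i+\sqrt{0.1}\,e_{ij}+n^2o_{ij},
\]
with all variables on the right independent. The $e_i,e_{ij}$ are Rademacher, and $o_{ij}$ equals $1$ or
$-1$ with probability $n^{-8}/2$ each and is $0$ otherwise. The variances are $1+n^{-4}$, the fourth
moments are bounded, and the correlations are $0.9/(1+n^{-4})$. The equicorrelated vector $Z_n$ satisfies
$\max_j|Z_{nj}|\le(1+o_{\PP}(1))\sqrt{1.8\log n}$. The first assertion follows from Theorem
\ref{th:inv}(b).

For large $n$, with probability at least $1-ne^{-n/2}$, there is for each $i$ a component $j(i)$ whose
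only nonzero $o_{lj(i)}$ occurs at $l=i$. After centering, that component has $i$th entry
$\pm(n^2-n)+O(1)$, and all its other entries are $\mp n+O(1)$. Its Gaussian multiplier statistic differs
from $\pm g_i$ by a centered normal variable of variance $O(1/n)$. The bootstrap absolute maximum is thus
at least $(1-o_{\PP}(1))\sqrt{2\log n}$.

Efron's resample omits some observation $i$ with probability $1-n!/n^n$. In that case all resampled
entries of component $j(i)$ are $\mp n+O(1)$, and their self-normalized sum has absolute value
$(1-o(1))\sqrt n$. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{pr:nogap}:}
Under $P_0$, all components of the $i$th observation equal one Rademacher variable $e_i$. Under $P_1$,
independently with probability $(K-1)/n$, one uniformly chosen component is also multiplied by $\sqrt n$.
For large $n$ both laws belong to $\mathcal P_p(q,K,0)$, and $P_1^n\ge(1-(K-1)/n)^nP_0^n$.

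Let $A=(-\infty,0]^p$ and $Y=n^{-1/2}\sum_ie_i$. Then $\PP_{P_0}(T_n\in A)\to1/2$. Under $P_1$, some
component is never modified with probability tending to one, and then $T_n\in A$ implies $Y\le0$. With
probability bounded away from zero, exactly one observation is modified, its sign is positive, and
$-1/2<Y\le0$. On this event the modified component has a positive sum, so $T_n\notin A$. Hence
$\limsup_n\PP_{P_1}(T_n\in A)<1/2$, and \eqref{lecam} applies. \qed

\end{document}
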